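# How Many Comparisons Does a Trace Ratio Iteration Need?

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper asks how much of the eigenvalue problem in the Iterative Trace Ratio (ITR) scheme is indispensable. We consider memoryless iterations on the Graßmann manifold $Gr(k,m)$, in exact arithmetic and for a generic numerator matrix. Field operations and zero tests are free, a comparison costs $1$, and the ordered real roots of a polynomial of degree $d$ cost $d-1$. Among ascent iterations that converge to the maximizer from almost every start, the least cost per step is $0$. It is $1$ if convergence must be superlinear. It is $m-1$ if, in addition, the iteration must be differentiable at all critical points. The last bound is attained by the usual eigenvalue realization of ITR, and also by $m-1$ comparisons. Every cheaper superlinear iteration that is differentiable at the critical points is attracted by a non-maximal critical point, for an open set of problems.**

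## I. INTRODUCTION

Several methods of dimensionality reduction select a $k$-dimensional subspace of $\mathbb R^m$, $1\le k<m$, by maximizing the *trace quotient*

$$f\colon Gr(k,m)\to\mathbb R,\qquad f(P):=\frac{\operatorname{tr}(PA)}{\operatorname{tr}(PB)}. \tag{1}$$

Here $Gr(k,m)$ is the set of orthogonal projectors of rank $k$, and we take $A$ and $B$ symmetric positive definite. The ITR scheme [1] replaces $P$ by a dominant eigenspace of

$$\Phi(P):=A-f(P)B. \tag{2}$$

Shen, Diepold and Hüper [2] show that every local maximum of $f$ is global, and they study two realizations of the scheme. The first, EIG-ITR, solves an $m\times m$ eigenvalue problem in each step and converges globally and quadratically, cf. [3]. The second, RQI-ITR, takes one step of a parallel Rayleigh quotient iteration instead. It keeps the quadratic order, but its guarantee is only local.

It is natural to ask whether a better substitute would keep both properties. One might add a smaller Rayleigh–Ritz problem to RQI-ITR, or a few safeguarding tests. To treat all such attempts together, we make rational arithmetic free and charge only for the operations that use the order of the real numbers. A comparison or a square root costs $1$, and an eigenvalue problem of size $d$ costs $d-1$. Then RQI-ITR costs $0$ and EIG-ITR costs $m-1$.

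Fix $B$, and consider memoryless iterations that, for generic $A$, never decrease $f$ and converge to its maximizer from almost every start. We determine their least cost per step.

| Further requirement | Least cost |
|---|---|
| none | $0$ |
| superlinear convergence | $1$ |
| superlinear convergence, and differentiability at all critical points | $m-1$ |
| convergence from every start | $m-1$ |

The third line is the main result, and its lower bound does not use monotonicity. If such a superlinear, differentiable iteration has cost $r<m-1$, then for an open set of matrices $A$ it also converges locally superlinearly to a critical point with at least $m-1-r$ ascent directions. For $r=0$ this happens at every critical point of a generic problem. The case $B=I_m$ is included, so the results also apply to the computation of dominant eigenspaces.

The closest lower bounds known to us concern decision problems. Rabin [4] studied the number of inequalities needed to certify that several linear forms are positive, and Montaña, Pardo and Recio [5] put such bounds on a general semialgebraic footing. The last line of the table is close in spirit to their results. Our device of changing the signs of independent infinitesimals is the one behind Bröcker's fans, cf. [6]. We extend it to ordered roots, with the exact weight $d-1$, and to derivatives of an algorithmic map. McMullen [7] proved that no complex rational iteration is generally convergent for polynomials of degree at least four, while Shub and Smale [8] obtained general convergence by allowing complex conjugation. There any root is acceptable. Here the difficulty is to select one among many real solutions. We are not aware of an earlier bound of the present kind for trace ratio or eigenspace iterations.

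Section II provides the geometric formulas and the model of computation. Section III proves the lower bounds. Section IV constructs two algorithms that attain them, and Section V collects the results.

## II. MATHEMATICAL PRELIMINARIES

Throughout, $B\succ0$ is fixed. A property holds for *generic* $A$ if it holds for all $A\succ0$ outside the zero set of a nonzero polynomial. Matrices carry the Frobenius norm.

We identify the tangent space at $P$ with $\{Z\in\mathbb R^{m\times m}\mid Z=(I-P)ZP\}$, of dimension $n:=k(m-k)$. The projector onto the range of $P+Z$ is

$$R_P(Z):=(P+Z)(I+Z^\top Z)^{-1}(P+Z)^\top. \tag{3}$$

With $\Phi=\Phi(P)$, define

$$G_P:=(I-P)\Phi P,\qquad \mathcal L_P(Z):=Z\Phi P-(I-P)\Phi Z. \tag{4}$$

Let $\lambda_1,\dots,\lambda_k$ and $\sigma_1,\dots,\sigma_{m-k}$ be the eigenvalues of $\Phi$ compressed to the range and to the kernel of $P$, respectively. The operator $\mathcal L_P$ is self-adjoint on the tangent space, with eigenvalues $\lambda_i-\sigma_j$.

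Put $S:=Z^\top Z(I+Z^\top Z)^{-1}$ and $S':=Z(I+Z^\top Z)^{-1}Z^\top$. These matrices are positive semi-definite, have equal traces, and are supported on the range and on the kernel of $P$, respectively. Since $\operatorname{tr}(P\Phi)=0$, expanding (3) gives, for $P'=R_P(Z)$,

$$\begin{aligned}\operatorname{tr}(P'B)\,\big(f(P')-f(P)\big)&=\operatorname{tr}\big((I+Z^\top Z)^{-1}Z^\top(2G_P-\mathcal L_PZ)\big),\\ \operatorname{tr}\big((I+Z^\top Z)^{-1}Z^\top\mathcal L_PZ\big)&=\operatorname{tr}(S\Phi)-\operatorname{tr}(S'\Phi).\end{aligned} \tag{5}$$

Thus $C$ is a critical point if and only if $G_C=0$, that is, $C$ commutes with $\Phi(C)$. In that case, for $P=R_C(Z)$,

$$G_P=-\mathcal L_CZ+O(\|Z\|^2),\qquad f(P)=f(C)-\frac{\langle Z,\mathcal L_CZ\rangle}{\operatorname{tr}(CB)}+O(\|Z\|^3). \tag{6}$$

The *index* of $C$ is the number of pairs with $\lambda_i<\sigma_j$. It counts the ascent directions. Call $A$ *regular* if the critical points have distinct values and $\Phi(C)$ has simple spectrum at each of them. The critical points are then nondegenerate and finite in number. By [2, Theorem 2], the only one of index zero is the global maximizer $P^*$.

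*Lemma 1:* A generic $A$ is regular.

*Proof:* For a symmetric matrix, consider the $\binom mk$ sums of $k$ of its eigenvalues. The matrices for which one sum vanishes and two sums coincide form a semialgebraic set $\Sigma$ of codimension at least two. Hence a generic $A$ lies outside $\Sigma+\mathbb RB$. Let $C$ be critical with value $\eta$. One of the sums for $A-\eta B$ is $\operatorname{tr}(C\Phi(C))=0$, so all the sums are distinct. Therefore the spectrum is simple, and $\eta$ determines $C$. ■

RQI-ITR updates $k$ orthogonal lines rather than their span. To include it, we let the *state manifold* $\mathcal M$ be either $Gr(k,m)$ or the manifold of $k$-tuples of mutually orthogonal rank-one projectors. A state $z$ lies *over* the sum $P$ of its projectors. It is *critical* if each of them commutes with $\Phi(P)$, and it inherits its value and index from $P$. For $\Omega\in\mathfrak{so}(m)$, the rational curve

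$$z_\Omega(\tau):=U z\,U^\top,\qquad U:=(I-\tfrac\tau2\Omega)^{-1}(I+\tfrac\tau2\Omega), \tag{7}$$

has initial velocity $[\Omega,z]$. Every tangent vector at $z$ arises in this way.

*Definition 1:* A *program* is a finite computation tree with real constants and the following instructions:

1) field operations, with the convention $x/0=0$;
2) branching on whether a computed number is zero;
3) obtaining the distinct real roots, in increasing order, of a monic polynomial of degree $d\ge1$ with computed coefficients, and branching on their number.

Instruction 3) costs $d-1$ and the others are free. The *cost* of the program is the largest total along a path. An *iteration* is a program $s(A,z)$ that maps $\mathcal M$ into itself for generic $A$. A state $z$ is *superattracting* if $s(z)=z$ and $\|s(z')-z\|=o(\|z'-z\|)$ as $z'\to z$.

Comparisons and square roots are cases of instruction 3) with $d=2$. Linear systems, kernels and orthogonal projectors onto computed subspaces are free. Hence EIG-ITR has cost $m-1$.

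RQI-ITR has cost $0$. Indeed, in terms of projectors it maps $(P_1,\dots,P_k)$ to

$$P_j^+=\frac{W_jW_j^\top}{\|W_j\|^2},\qquad W_j=\Big(I-\sum_{i<j}P_i^+\Big)\operatorname{adj}\big(\Phi-\operatorname{tr}(P_j\Phi)I\big)P_j,$$

where we leave the state unchanged if some $W_j$ vanishes. For regular $A$, this map is analytic near all critical states.

We use three known results.

* **(F1)** A first-order statement about ordered fields, with parameters in a real closed field, has the same truth value in every real closed extension. First-order definable subsets of $\mathbb R^N$ are semialgebraic. If such a set has empty interior, it lies in the zero set of a nonzero polynomial [9].
* **(F2)** The field of Hahn series with complex coefficients and exponents in a divisible ordered abelian group is algebraically closed [10]. Consequently, its subfield of series with real coefficients is real closed.
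* **(F3)** Let $g$ be a $C^1$ self-map of a smooth manifold whose derivative is invertible almost everywhere. Then preimages of null sets are null. Moreover, the points whose orbits converge to a fixed point at which $\mathrm Dg$ has an eigenvalue of modulus greater than one form a null set [11, Theorems 2 and 6].

## III. ANALYSIS OF ITERATIONS OF LOW COST

We run the program on a problem whose eigenvalue gaps are infinitesimal. We then reverse some of the gaps in a way that the program cannot detect.

Order $\mathbb Q^m$ lexicographically, with standard basis $\gamma_0\gg\gamma_1\gg\dots\gg\gamma_{m-1}>0$. Let $\mathbb F$ be the field of Hahn series $\sum_{\gamma}c_\gamma x^\gamma$, with real coefficients and well-ordered support in $\mathbb Q^m$. The least exponent of a nonzero series $a$ is denoted by $v(a)$. The sign of $a$ is the sign of the corresponding coefficient. By (F2), $\mathbb F$ is real closed, so every program runs over $\mathbb F$, and its graph is described by the same first-order formula as over $\mathbb R$.

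A character $\chi$ of a subgroup $\Gamma\subset\mathbb Q^m$ acts on the complex series supported in $\Gamma$ by the field automorphism

$$\chi_*\Big(\sum c_\gamma x^\gamma\Big):=\sum\chi(\gamma)c_\gamma x^\gamma .$$

*Lemma 2:* Let $s$ be a program of cost $r$, and let $y$ be an input over $\mathbb F$ whose entries are supported in $\mathbb Z^m$. There is a subspace $V\subset\mathbb Q^m$ of dimension at most $r$ such that $s(y)$ is supported in $\Gamma:=\mathbb Z^m+V$, and

$$s(\chi_*y)=\chi_*s(y)$$

for every character $\chi\colon\Gamma\to\{\pm1\}$ that is trivial on $V$.

*Proof:* Consider the polynomials submitted to instruction 3) during the run on $y$. Let $V$ be spanned by all $v(a-b)$, where $a\ne b$ are roots in $\mathbb F[\sqrt{-1}]$ of the same polynomial.

The differences of $d$ distinct series have at most $d-1$ distinct valuations. To see this, add the series one at a time. When adding $a$, choose an earlier $b$ that maximizes $v(a-b)$. For any other earlier $c$, either $v(a-c)=v(a-b)$, or $v(a-c)<v(a-b)$ and then $v(a-c)=v(b-c)$. So at most one new value appears. It follows that $\dim V\le r$.

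Next we show by induction that all computed numbers are supported in $\Gamma$. Field operations preserve this property. Suppose that a submitted polynomial has coefficients supported in $\Gamma$, but that one of its roots $a$, real or not, contains an exponent $\gamma\notin\Gamma$. Characters separate the points of an abelian group, so there is a character $\omega\colon\mathbb Q^m\to\mathbb C^\times$ that is trivial on $\Gamma$ and has $\omega(\gamma)\neq1$. Then $\omega_*a$ is a different root of the same polynomial. All exponents of $a-\omega_*a$ lie outside $\Gamma$, which contradicts $v(a-\omega_*a)\in V$.

Finally, $\chi_*$ commutes with field operations and zero tests. It maps the roots of each submitted polynomial onto the roots of the transformed polynomial. Since it multiplies coefficients by $\pm1$, it preserves which roots are real. The leading exponent of a difference of two roots lies in $V$, so its leading coefficient is unchanged, and the real roots keep their order. By induction, the run on $\chi_*y$ follows the same path as the run on $y$ and computes the images under $\chi_*$ of the same numbers. ■

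*Theorem 1:* Let $s$ be an iteration on $\mathcal M$ of cost $r\le m-2$.

(i) Suppose that, for generic $A$, some critical state over $P^*$ is fixed by $s$. Then, for all $A$ in a nonempty open set, $s$ fixes a critical state of index at least $m-1-r$.

(ii) Suppose that, for generic $A$, some critical state over $P^*$ is superattracting and $s$ is differentiable at all critical states. Then, for all $A$ in a nonempty open set, $s$ has a superattracting critical state of index at least $m-1-r$.

*Proof:* We treat both parts together. Suppose the conclusion is false. By (F1) and Lemma 1, there is a nonzero real polynomial $p$ such that every $A\succ0$ with $p(A)\ne0$ is regular, satisfies the hypothesis, and has no state as in the conclusion. By (F1), this remains true over every real closed extension of $\mathbb R$.

*Step 1: The test problems.* Define $\Lambda(t)=\operatorname{diag}(\lambda_1,\dots,\lambda_k,\sigma_1,\dots,\sigma_{m-k})$, linearly in $t=(t_1,\dots,t_{m-1})$, by $\sum_i\lambda_i=0$ and

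$$\lambda_i-\sigma_1=t_i\quad(1\le i\le k),\qquad \lambda_1-\sigma_j=t_{k+j-1}\quad(2\le j\le m-k). \tag{8}$$

Diagonalizing $\Phi(P^*)$ shows that every real $A\succ0$ has the form

$$A(t)=Q\Lambda(t)Q^\top+\eta B \tag{9}$$

with $Q$ orthogonal and $\eta>0$. We can therefore fix real $Q$ and $\eta>0$ such that $p(A(t))$ is a nonzero polynomial in $t$. For every $t$, the projector $C:=Q\operatorname{diag}(I_k,0)Q^\top$ is critical for $A(t)$, with value $\eta$.

Now put $t_j:=x^{\gamma_j}$ and $\tau:=x^{\gamma_0}$. Let $\mathbb K\subset\mathbb F$ be the real closed subfield of series whose exponents have $\gamma_0$-coordinate zero. Then $t_j\in\mathbb K$, while $\tau$ is smaller than every positive element of $\mathbb K$. We write $a=o(\tau)$ if $|a|\le\alpha\tau$ for all positive $\alpha\in\mathbb K$. Equivalently, all exponents of $a$ have $\gamma_0$-coordinate greater than one. In particular, characters preserve this property.

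For $\epsilon\in\{\pm1\}^{m-1}$, let $A^\epsilon:=A(\epsilon_1t_1,\dots,\epsilon_{m-1}t_{m-1})$, and let $A^+:=A(t)$. The $t_j$ are infinitesimal and algebraically independent over $\mathbb R$. Hence $A^\epsilon\succ0$ and $p(A^\epsilon)\ne0$. By (8), the index of $C$ for $A^\epsilon$ is at least the number of negative entries of $\epsilon$.

For $A^+$, the differences in (8) are positive. So are the remaining ones, $\lambda_i-\sigma_j=t_i+t_{k+j-1}-t_1$ with $i,j\geq2$, because $t_1$ is the smallest parameter. Thus $C$ is the maximizer for $A^+$. Let $z$ be the critical state over $C$ given by the hypothesis. Its entries are real: either $z=C$, or, the spectrum being simple, $z$ consists of the projectors onto the first $k$ columns of $Q$ in some order. The state $z$ is critical for every $A^\epsilon$.

*Step 2: Reversing gaps.* Fix a real $\Omega\in\mathfrak{so}(m)$. The entries of $z_\Omega(\tau)$ are real power series in $\tau$, so Lemma 2 applies to the input $(A^+,z_\Omega(\tau))$. Let $V$ be the resulting subspace, and put $W:=V+\mathbb Q\gamma_0$.

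The group $H:=(\mathbb Z^m+W)/W$ is finitely generated and torsion-free. It is therefore free, of rank $m-\dim W\ge m-1-r$. It is generated by the classes of $\gamma_1,\dots,\gamma_{m-1}$, so some of these form a basis of $H/2H$. Assigning $-1$ to each member of this basis defines a character $\chi$ of $\mathbb Z^m+W$ that is trivial on $W$.

Put $\epsilon_j:=\chi(\gamma_j)$. At least $m-1-r$ of these signs are negative. Since $\chi_*$ fixes $z_\Omega(\tau)$, Lemma 2 gives

$$s(A^\epsilon,z_\Omega(\tau))=\chi_*\,s(A^+,z_\Omega(\tau)). \tag{10}$$

In case (i), take $\Omega=0$. Then (10) reads $s(A^\epsilon,z)=z$, contrary to the choice of $p$.

*Step 3: The derivative.* In case (ii), for each positive $\alpha\in\mathbb K$ there is a positive $\beta\in\mathbb K$ such that

$$\|z'-z\|<\beta\ \Longrightarrow\ \|s(A^+,z')-z\|\le\alpha\|z'-z\|$$

for all states $z'$ over the field $\mathbb K$. For fixed $\alpha$ and $\beta$, this implication also holds over $\mathbb F$ by (F1). Hence $s(A^+,z_\Omega(\tau))=z+o(\tau)$, and (10) yields

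$$s(A^\epsilon,z_\Omega(\tau))=z+o(\tau).$$

On the other hand, $s(A^\epsilon,\cdot)$ has a derivative $D^\epsilon$ at $z$, defined over $\mathbb K$. The same transfer argument gives

$$s(A^\epsilon,z_\Omega(\tau))=s(A^\epsilon,z)+\tau D^\epsilon[\Omega,z]+o(\tau).$$

Both $s(A^\epsilon,z)$ and $D^\epsilon[\Omega,z]$ have entries in $\mathbb K$. Comparing the two expansions, we obtain $s(A^\epsilon,z)=z$ and $D^\epsilon[\Omega,z]=0$.

The sign vector may depend on $\Omega$, but only finitely many sign vectors occur. The corresponding real subspaces $\{\Omega\mid D^\epsilon[\Omega,z]=0\}$ cover $\mathfrak{so}(m)$, so one of them is the whole space. For that $\epsilon$, the derivative vanishes on the tangent space. Thus $z$ is superattracting for $A^\epsilon$ and has index at least $m-1-r$. This again contradicts the choice of $p$. ■

At cost zero the conclusion extends to all critical states of a generic problem. In particular, no rational modification of RQI-ITR that remains superlinear and differentiable at the critical states can repel even the global minimizer.

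*Theorem 2:* Let $s$ be an iteration on $\mathcal M$ of cost $0$ that has a superattracting critical state for generic $A$. Then, for generic $A$, every critical state at which $s$ is differentiable is superattracting. Moreover, whether or not it is differentiable, $s$ strictly decreases $f$ at some states.

*Proof:* Let $\mathcal U:=SO(m)\times\mathbb R^{m-1}\times\mathbb R$, an irreducible variety of dimension $m(m+1)/2$. To $u=(Q,t,\eta)$ assign the matrix $A(u)$ in (9) and the state $z(u)$ given by the first $k$ columns of $Q$. Every pair of a matrix and one of its critical states arises in this way.

Run $s$ on $(A(u),z(u)_\Omega(\tau))$ over the field of rational functions of $(u,\Omega,\tau)$. The result agrees with the actual output outside a proper algebraic set. Subtract $z(u)$ and expand in a Laurent series $\sum_jS_j(u,\Omega)\tau^j$. For $(u,\Omega)$ outside a proper algebraic set, this expansion is valid for all small $\tau\neq0$.

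The set of $u$ for which $z(u)$ is superattracting is semialgebraic. Its image under $u\mapsto A(u)$ has dimension $m(m+1)/2$, so the set has nonempty interior in $\mathcal U$. The rational functions $S_j$ with $j\le1$ therefore vanish on an open set, and hence identically. Thus, for $u$ outside a proper algebraic subset of $\mathcal U$ and for almost every $\Omega$,

$$s(z_\Omega(\tau))=z+O(\tau^2). \tag{11}$$

The exceptional $u$ map to a semialgebraic set of matrices of lower dimension. So, for generic $A$, (11) holds at every critical state.

If $s$ is differentiable at $z$, then (11) gives $s(z)=z$ and $\mathrm Ds(z)=0$. For the last claim, take $z$ over the global minimizer. By (6), $f(z_\Omega(\tau))-f(z)$ is positive and of exact order $\tau^2$ for almost every $\Omega$, while $f(s(z_\Omega(\tau)))-f(z)=O(\tau^4)$. ■

## IV. TWO REALIZATIONS OF LEAST COST

In this section $\mathcal M=Gr(k,m)$ and $A$ is regular. Put $h_P:=(2+2\|\Phi(P)\|^2)^{-1}$ and $\Delta_P:=\det\mathcal L_P$, and define

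$$\begin{aligned}
s_0(P)&:=R_P(h_PG_P),\\
\nu(P)&:=R_P\Big(\frac{\Delta_P\operatorname{adj}(\mathcal L_P)\,G_P}{\Delta_P^2+\|G_P\|^2}\Big),\\
s_1(P)&:=R_N\big(\|G_P\|^2(I-N)\,s_0(P)\,N\big),\qquad N:=\nu(\nu(P)).
\end{aligned} \tag{12}$$

The map $s_0$ is a gradient step. The map $\nu$ is a damped version of the Graßmann–Newton step for the matrix $\Phi(P)$, cf. [12]. The map $s_1$ locates a nearby critical point accurately and then restores a small multiple of the error of $s_0$.

All three maps have cost $0$. To compute the determinant and adjugate without a basis, extend $\mathcal L_P$ by the identity on the orthogonal complement of the tangent space in $\mathbb R^{m\times m}$. By regularity, $\Delta_P$ and $G_P$ have no common zero, so the maps are analytic on all of $Gr(k,m)$.

Let $C$ be critical, and put $T:=I-h_C\mathcal L_C$. Since $h_C\|\Phi(C)\|\le1/4$, the spectrum of $T$ lies in $[1/2,3/2]$. In the chart $Z\mapsto R_C(Z)$, (6) gives $\nu(Z)=O(\|Z\|^2)$, and hence

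$$s_0(Z)=TZ+O(\|Z\|^2),\qquad s_1(Z)=\|\mathcal L_CZ\|^2\,TZ+O(\|Z\|^4). \tag{13}$$

*Lemma 3:*

(i) There is $c>0$ with $f(s_0(P))\ge f(P)+c\|G_P\|^2$ for all $P$. Every sequence with $f(P_{i+1})\ge f(s_0(P_i))$ converges to a critical point.

(ii) If $\mathcal L_P\succ0$, then $f(\nu(P))\ge f(P)$.

(iii) Preimages of null sets under $s_0$, $\nu$ and $s_1$ are null.

(iv) Almost every orbit of $s_0$ converges to $P^*$.

*Proof:* (i) For $Z=h_PG_P$, the first line of (5) is at least $(2/h_P-2\|\Phi\|)\operatorname{tr}S\ge\operatorname{tr}S/h_P$. Compactness gives the constant $c$. For a sequence as stated, $f(P_i)$ increases and $G_{P_i}\to0$. Its limit points are critical and have the same value, so by regularity there is only one.

(ii) The step is $Z=\alpha\mathcal L_P^{-1}G_P$ with $0<\alpha\le1$. The first line of (5) equals $(2/\alpha-1)(\operatorname{tr}(S\Phi)-\operatorname{tr}(S'\Phi))$. The second factor is at least $(\min_i\lambda_i-\max_j\sigma_j)\operatorname{tr}S\ge0$.

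(iii) Scaling the tangent vectors in (12) to zero shows that each map is homotopic to the identity. It has degree one modulo two and is therefore onto. By Sard's theorem its derivative is invertible somewhere, and by analyticity almost everywhere. Now apply (F3).

(iv) At a critical point other than $P^*$, the derivative $T$ has an eigenvalue greater than one. The claim follows from (i) and (F3), as in the standard saddle avoidance argument [11], [13]. ■

The first realization keeps the better of two candidates.

**Algorithm 1: One Comparison per Step**

Step 1: Choose $P_0\in Gr(k,m)$ and put $i=0$.

Step 2: If $f(s_1(P_i))>f(s_0(P_i))$, put $P_{i+1}=s_1(P_i)$. Otherwise put $P_{i+1}=s_0(P_i)$.

Step 3: Increase $i$ by one and return to Step 2.

By (13), $s_1$ converges locally to every critical point. While it does so, however, the direction of the error undergoes a power iteration with $T$. At a saddle this almost surely produces an ascent direction, which the comparison detects.

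*Theorem 3:* For regular $A$, Algorithm 1 never decreases $f$, converges to $P^*$ from almost every start, and converges locally at least cubically.

*Proof:* By Lemma 3(i), the values increase and every orbit converges to a critical point. In the chart at $P^*$, (13) gives $f(P^*)-f(s_1(Z))=O(\|Z\|^6)$. The chosen candidate is at least as good. As the maximum is unique and nondegenerate, its distance from $P^*$ is $O(\|Z\|^3)$.

Now let $C\ne P^*$ be critical, and consider an orbit that converges to $C$. By Lemma 3(iii), the orbits that hit $C$ start in a null set, so we assume that this one does not. Write its tail as $Z_i\neq0$ in the chart at $C$. Monotonicity gives $f(Z_i)\le f(C)$.

We first claim that $s_1$ is eventually always chosen. If $s_0$ is chosen at a small $Z_i$, then $\|Z_{i+1}\|\ge\|Z_i\|/3$ and

$$f(Z_{i+1})\ge f(s_1(Z_i))\ge f(C)-O(\|Z_i\|^6).$$

By Lemma 3(i) and (6), the next step gains at least a fixed positive multiple of $\|Z_i\|^2$. This gives $f(Z_{i+2})>f(C)$, which is impossible.

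Next introduce polar coordinates $Z=\rho\theta$. By (13), $s_1(\rho\theta)=\rho^3F(\rho,\theta)$, where $F$ is analytic and $F(0,\theta)=\|\mathcal L_C\theta\|^2T\theta\ne0$. For small $\delta$, the map

$$\hat s(\rho,\theta):=\big(\rho^3\|F\|,\ F/\|F\|\big)$$

sends $(-\delta,\delta)\times S^{n-1}$ into itself. Since $\theta\mapsto T\theta/\|T\theta\|$ is a diffeomorphism, the Jacobian determinant of $\hat s$ is $\rho^2(\kappa(\theta)+O(\rho))$ with $\kappa$ nowhere zero. So (F3) applies to $\hat s$ for small $\delta$.

Renumber the tail $(\rho_i,\theta_i)$ so that it is an orbit of $\hat s$ with $\rho_0$ as small as we wish. There are positive multiples $y_i$ of $\theta_i$ with

$$y_0=\theta_0,\qquad y_{i+1}=Ty_i+e_i,\qquad \|e_i\|=O(\rho_i\|y_i\|).$$

In particular $\|y_i\|\le2^i$, and so $\|T^{-i-1}e_i\|=O(4^i\rho_i)$. Because $\rho_{i+1}=O(\rho_i^3)$, the series

$$y:=y_0+\sum_{i\ge0}T^{-i-1}e_i$$

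converges, and $y\ne0$ if $\rho_0$ is small. Furthermore, $y_i-T^iy$ decays faster than every geometric sequence, whereas $\|T^iy\|\ge2^{-i}\|y\|$. As $T$ is positive definite, $\theta_i$ converges to a unit eigenvector $\theta$ of $T$.

The inequalities $f(Z_i)\le f(C)$ and (6) imply $\langle\theta,\mathcal L_C\theta\rangle\ge0$. So the eigenvalue $\xi$ of $T$ belonging to $\theta$ is at most one. Since $C\ne P^*$, the largest eigenvalue $\xi_{\max}$ of $T$ exceeds one. The derivative of $\hat s$ at its fixed point $(0,\theta)$ is block triangular and has the eigenvalue $\xi_{\max}/\xi>1$. By (F3), all such tails lie in one null set. By Lemma 3(iii), the starting points whose orbits enter this set also form a null set. There are finitely many $C$, and the proof is complete. ■

The second realization is differentiable at all critical points. It rests on the fact that the $k(m-k)$ inequalities $\lambda_i>\sigma_j$ can be checked by $m-1$ comparisons, without computing any eigenvalue. For $\Delta_P\ne0$, define

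$$w_{ij}:=(\lambda_i-\sigma_j)^{-2n},\qquad \mu:=\frac{\sum_{i,j}w_{ij}(\lambda_i+\sigma_j)}{2\sum_{i,j}w_{ij}},$$

$$a_i:=(\lambda_i-\mu)\sum_jw_{ij},\qquad b_j:=(\mu-\sigma_j)\sum_iw_{ij}.$$

Let $E_l$ denote the $l$-th elementary symmetric polynomial.

*Lemma 4:* Let $\Delta_P\neq0$. The $m-1$ numbers

$$E_1(a),\dots,E_k(a),\quad E_2(b),\dots,E_{m-k}(b) \tag{14}$$

can be computed at cost $0$. They are all positive if and only if $\mathcal L_P\succ0$.

*Proof:* Each number in (14) is a quotient of polynomials that are symmetric in the $\lambda_i$ and in the $\sigma_j$ separately. The denominator can be taken as a product of powers of $\Delta_P$ and of $\Delta_P^{2n}\sum w_{ij}>0$. Such polynomials are polynomials in the power sums $\operatorname{tr}\big((P\Phi)^l\big)$ and $\operatorname{tr}\big(((I-P)\Phi)^l\big)$. This proves the first claim.

The definition of $\mu$ gives $E_1(a)=E_1(b)$. Real numbers are all positive if and only if all their elementary symmetric functions are positive. Hence positivity of (14) is equivalent to $\lambda_i>\mu>\sigma_j$ for all $i,j$. This implies $\mathcal L_P\succ0$.

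Conversely, suppose $g:=\min\lambda_i-\max\sigma_j>0$, and let $\mu_0$ be the midpoint of this gap. Put $q_{ij}:=(\lambda_i-\sigma_j)/g\ge1$. Then

$$\Big|\frac{\lambda_i+\sigma_j}2-\mu_0\Big|\le\frac g2\,(q_{ij}-1).$$

One of the $q_{ij}$ equals $1$, and Bernoulli's inequality gives $(q-1)q^{-2n}\le1/(2n)$ for $q\ge1$. Therefore

$$|\mu-\mu_0|\le\frac g2\sum_{i,j}(q_{ij}-1)\,q_{ij}^{-2n}\le\frac g4,$$

and $\mu$ lies strictly inside the gap. ■

**Algorithm 2: $m-1$ Comparisons per Step**

Step 1: Choose $P_0\in Gr(k,m)$ and put $i=0$.

Step 2: If $\Delta_{P_i}\ne0$ and the numbers (14) at $P_i$ are all positive, put $P_i'=\nu(P_i)$. Otherwise put $P_i'=P_i$.

Step 3: Put $P_{i+1}=s_0(P_i')$, increase $i$ by one and return to Step 2.

*Theorem 4:* For regular $A$, Algorithm 2 never decreases $f$, converges to $P^*$ from almost every start, and converges locally at least quadratically. Its algorithmic map is analytic near every critical point.

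*Proof:* Lemmas 3(i), 3(ii) and 4 give $f(P_i)\le f(P_i')\le f(P_{i+1})$. In particular $f(P'_{i+1})\ge f(s_0(P_i'))$. So $P_i'$ converges to a critical point, and $P_{i+1}=s_0(P_i')$ has the same limit.

Near $P^*$ we have $\mathcal L_P\succ0$. There the algorithmic map is $s_0\circ\nu$, which is analytic and has zero derivative at $P^*$. Near any other critical point, $\mathcal L_P$ has a negative eigenvalue and the map is $s_0$. An orbit converging to such a point therefore enters the exceptional null set of Lemma 3(iv). By Lemma 3(iii), the starting points of these orbits form a null set. ■

## V. THE LEAST COST OF GLOBAL CONVERGENCE

Call an iteration on $Gr(k,m)$ *admissible* if, for generic $A$, it never decreases $f$ and converges to $P^*$ from almost every start. The further requirements below are also understood for generic $A$.

*Theorem 5:* For all $1\le k<m$ and every $B\succ0$, the least cost of an admissible iteration is

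(a) $0$, without further requirements;

(b) $1$, if $P^*$ must be superattracting;

(c) $m-1$, if $P^*$ must be superattracting and the iteration must be differentiable at all critical points;

(d) $m-1$, if every orbit must converge to $P^*$.

EIG-ITR attains the minimum in (c) and (d). In (c) it is also attained with field operations, zero tests and comparisons alone.

*Proof:* Part (a) follows from Lemmas 1 and 3, and part (b) from Theorems 2 and 3.

A superattracting point attracts an open set of starts. Hence Theorem 1(ii) gives the lower bound in (c), and Theorem 4 shows that it is attained. An ascent iteration fixes the unique maximizer, so Theorem 1(i) gives the lower bound in (d).

It remains to check the properties of EIG-ITR, cf. [2], [3]. Its next iterate $P^+$ maximizes $\operatorname{tr}(\,\cdot\,\Phi(P))$. Therefore

$$f(P^+)-f(P)=\frac{\operatorname{tr}(P^+\Phi(P))}{\operatorname{tr}(P^+B)}\ge\frac{\operatorname{tr}(P^*B)}{\operatorname{tr}(P^+B)}\big(f(P^*)-f(P)\big).$$

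The last quotient of traces is bounded below by a positive constant, so $f$ never decreases and every orbit converges to $P^*$. For regular $A$, the projector $P^+$ is an analytic function of $f(P)$ near each critical value. Thus the map is differentiable at each critical point, with zero derivative, and its fixed point $P^*$ is superattracting. ■

The cost measures the use of order and is not an operation count. The lower bounds hold however much rational arithmetic a step performs, while Algorithms 1 and 2 are meant to prove sharpness rather than to compete in running time. The model does not cover methods that carry further data between steps, such as the subspace method of [14]. For $r\geq1$, the proof of Theorem 1 uses clustered eigenvalues and gives no estimate of the size of the open set. We do not know whether cost $0$ permits superlinear convergence from almost every start when both ascent and differentiability are given up.
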